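\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Rem}{Remark}
\newtheorem{Lem}{Lemma}
\newtheorem{Con}{Conjecture}

\begin{document}
\title{Robustness Auditing Beyond Least Squares: From Influence to Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Robustness Auditing Beyond Least Squares}
\institute{}
\maketitle

\begin{abstract}
A robustness audit bounds how far a fitted coefficient can move when any $k$ of the $n$ data instances are deleted, and the bound must be correct on every dataset.
Rubinstein and Hopkins gave an efficient audit for least squares and asked for audits of other convex losses, naming logistic regression and the Lasso.
In this paper, we give both.
We add up influence functions and bound the remainder, for all subsets at once, by one computable quantity.
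On random designs in dimension $d$, our upper and lower bounds agree to a factor $1+o(1)$.
For logistic regression and least squares, with Gaussian or more general designs and $d\le n^{1-\Omega(1)}$, this is achieved in polynomial time for $k$ up to $\min\{n,n^{3/2}/d\}$, ignoring logarithms.
The previous range, for least squares alone, was $\min\{n/\sqrt d,n^2/d^2\}$.
Under the planted sparse vector conjecture, our range cannot be enlarged by any polynomial factor.
For the Lasso, under the usual support recovery conditions, we obtain tight audits for $k$ up to the ratio of the penalty to the noise level, again ignoring logarithms.
\end{abstract}

\section{Introduction}
Regression models are used throughout the sciences, and a conclusion often rests on one fitted coefficient.
Such conclusions can be fragile: in several well-known studies, deleting less than one percent of the data reverses them \cite{bgm}.

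Robustness auditing asks for a proof that this does not happen on the dataset at hand.
Refitting the model $\binom nk$ times is infeasible, and a heuristic search can find a harmful subset but cannot exclude one.
Efficient certificates have been developed for least squares \cite{mr,fh,rh}, and three problems remain.
First, these certificates use the special structure of the squared loss.
The extension to other convex losses, such as logistic regression and the Lasso, is posed as an open direction in \cite{rh}.
Second, the tightness guarantee of \cite{rh} stops at $k\approx\min\{n/\sqrt d,n^2/d^2\}$.
It covers $k\approx\sqrt n$, the scale at which statistical significance changes, only if $n\gg d^{4/3}$.
Third, the range of $k$ that efficient audits can reach on typical data has not been determined.

Our starting point comes from private learning.
Kang et al.\ \cite{kang} measure the contribution of each instance by its influence function (IF), add an explicit bound on the Taylor remainder, and treat the instances with large contributions separately from the others.
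A corrected IF is a certificate for the deletion of one instance.
We develop this idea into a certificate for all groups of $k$ instances, and make the following contributions.
First, we bound the remainder by a quantity whose only hard part is the largest leverage of a group of $k$ rows of the design.
This gives audits for smooth convex regression losses and their $\ell_1$-penalized versions, which we prove tight for logistic regression, least squares and the Lasso.
Second, building on ideas of \cite{dhpt}, we give a spectral bound on the group leverage that works for an unknown covariance.
It extends the tight range for logistic regression and least squares to
\[
k_*=\min\{n,\;n^{3/2}/d\},
\]
up to logarithms.
Third, we show that $k_*$ is the computational threshold, assuming the planted sparse vector conjecture.
Only this last result is conditional.

Section 2 reviews earlier work and Section 3 fixes the setting.
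Section 4 gives the basic audit and its error bounds.
Section 5 extends the range of $k$ and proves the matching limit.
Section 6 compares the results with earlier ones, and Section 7 concludes.

\section{Related Work}
The auditing problem is introduced in \cite{bgm}, where the instances are sorted by their IF and the top $k$ are deleted.
Algorithms with guarantees for least squares are given in \cite{mr}, with running time exponential in $d$, together with worst-case hardness results.
Integer programming and spectral methods are studied in \cite{fh}.
The ACRE algorithm of \cite{rh} bounds the higher-order terms of the least squares update and is tight to a factor $1+o(1)$ on random designs.
It is the work closest to ours.

The accuracy of the IF \cite{kl} has also been studied for general losses.
Finite-sample error bounds are given in \cite{swiss,katl,kang}, with smoothness and curvature constants that deteriorate as $d$ grows.
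Sharper rates for logistic regression, without global strong convexity, are obtained in \cite{rh2}.
For the Lasso, the support is shown in \cite{sb} to survive the deletion of one instance, using the primal-dual witness of \cite{wain}.
We use the same witness for groups.

Sparse singular values of standard Gaussian matrices are certified in \cite{dhpt} by sum-of-squares proofs based on Schatten norms.
That work identifies essentially the threshold $k_*$ for this matrix problem, with matching evidence of hardness.
The threshold also appears for planted sparse vectors in \cite{mw}.
We do not claim it as new for either problem.

To our knowledge, none of these works gives a polynomial-time audit of logistic regression or the Lasso that is valid on every dataset and provably tight in high dimension.

\section{Preliminaries}
\subsection{Notations and Assumptions}
The dataset consists of $n$ instances $(x_i,y_i)$ with $x_i\in\mathbb R^d$.
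The matrix $X$ has rows $x_i^T$, and $X_S$ keeps the rows in $S\subseteq[n]$.
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{S_p}$ for the Schatten norm, $\mathbf e_j$ for the coordinate vectors, and $d'=d+\log n$.
After deleting $S$, the objective is
\[
F_S(\theta)=\sum_{i\notin S}h_i(x_i^T\theta)+\varrho(\theta),\qquad h_i(t)=h(t,y_i),
\]
where $\varrho$ is a fixed convex polynomial of degree at most two.
The fitted model $\theta^*$ minimizes $F_\emptyset$.
It is part of the input, and we work with real arithmetic.

\begin{Def}[Regular loss]
The loss is $(L,C)$-regular if each $h_i$ is twice differentiable, $0\le h_i''\le L$, and $h_i''$ is $C$-Lipschitz.
\end{Def}

\begin{Rem}
The squared loss $(t-y)^2/2$ is $(1,0)$-regular.
The logistic loss $\log(1+e^{-yt})$, with $y=\pm1$, is $(1/4,1/10)$-regular and has $|h_i'|\le1$.
\end{Rem}

Regularity is all that the validity of our audits requires.
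To study tightness, we take $\varrho=0$ and i.i.d.\ data with an unknown matrix $\Sigma=\mathbb E[xx^T]\succ0$.
For a constant $R\ge1$, we consider two label models and two classes of designs.
\begin{description}
\item[(LS)] Squared loss, and $y=x^T\theta^\circ+\sigma\xi$, with $\sigma>0$ and $\xi\sim\mathcal N(0,1)$ independent of $x$.
\item[(LR)] Logistic loss, and $\mathbb P[y\mid x]=1/(1+e^{-yx^T\theta^\circ})$, with $\|\Sigma^{1/2}\theta^\circ\|\le R$.
\item[(A1)] For all $v$, the subgaussian norm of $x^Tv$ is at most $R\|\Sigma^{1/2}v\|$.
\item[(A2)] $x=V\omega$, where $V$ is invertible and the entries of $\omega$ are independent, centered, of variance one and of subgaussian norm at most $R$.
\end{description}
Condition (A2) covers all nondegenerate centered Gaussian designs, and implies (A1) with a constant multiple of $R$.
The symbol $c$ denotes a sufficiently large constant.
It and the constants in $\lesssim$ and $O(\cdot)$ depend only on $R$ and on the integer $q$ of Section 5.
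Standard subgaussian, covariance and VC estimates are taken from \cite{ver}.

\subsection{Robustness Auditing}
\begin{Def}[Audit \cite{bgm,rh}]
For $u\ne0$ and $1\le k<n$, let
\[
\Delta_k=\sup\big\{u^T(\theta-\theta^*):\ |S|=k,\ \theta\in\arg\min F_S\big\},
\]
with $\Delta_k=\infty$ if one of these objectives has no minimizer.
An audit is an algorithm that returns $\Delta^-\le\Delta_k\le\Delta^+$ on every input.
Infinite endpoints are allowed.
\end{Def}

Replacing $u$ by $-u$ bounds the movement in the other direction.
In the tightness results, $u$ does not depend on the data.

\begin{Def}[Leverage bound]
A number $\Gamma$ is a leverage bound if $X_S^TX_S\preceq\Gamma X^TX$ for all $|S|\le k$.
\end{Def}

Suppose that $X$ has full column rank, and let $P=X(X^TX)^{-1}X^T$.
The smallest leverage bound is $\max_{|S|\le k}\|P_{SS}\|$.
By Gershgorin's theorem, an easily computed one is
\[
\Gamma_0=\max_iP_{ii}+k\max_{i\ne j}|P_{ij}|.
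\]

\section{Influence Function Audit and Error Bounds}
Put $t_i=x_i^T\theta^*$, $a_i=h_i'(t_i)$, $b_i=h_i''(t_i)$, and $H=\sum_ib_ix_ix_i^T+\nabla^2\varrho$.
When $H\succ0$, define
\[
A=\|a\|_\infty,\qquad \kappa=\|XH^{-1}X^T\|,\qquad g=XH^{-1}u.
\]
The IF of instance $i$ on $u^T\theta^*$ is $a_ig_i$.
Let $I_k$ be the sum of the $k$ largest of these numbers.

\subsection{Error Analysis}
Deleting many instances can change some predictions greatly, so Taylor expansion is not accurate for every instance.
The leverage bound resolves this difficulty.
It shows that at most $k$ predictions change much, and that those instances carry little of the curvature.

\begin{The}\label{thm:err}
Let the loss be $(L,C)$-regular, let $H\succ0$, and let $\Gamma>0$ be a leverage bound.
Suppose that
\[
\eta:=2\kappa\Gamma\,(L+C\kappa A)<\tfrac12 .
\]
Then, for every $|S|\le k$, the objective $F_S$ has a unique minimizer $\theta_S$, and
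\[
\Big|u^T(\theta_S-\theta^*)-\sum_{i\in S}a_ig_i\Big|\le E:=\eta\,kA\|g\|_\infty .
\]
In particular, $|\Delta_k-I_k|\le E$.
\end{The}

\begin{proof}
Put $\gamma=\kappa\Gamma$, $r=2A\sqrt{\gamma k}$ and $\|\delta\|_H^2=\delta^TH\delta$.
We have $X^TX\preceq\kappa H$, and $X_{S'}^TX_{S'}\preceq\gamma H$ whenever $|S'|\le k$.

We first bound the curvature on the ball $\|\delta\|_H\le r$.
Let $s=X\delta$, and let $S'$ index the $k$ largest $|s_i|$.
For $i\notin S'$, we have $ks_i^2\le\sum_{j\in S'}s_j^2\le\gamma r^2$, so $|s_i|\le2A\gamma$.
Discarding the positive semidefinite terms indexed by $S'$ gives
\begin{align*}
\nabla^2F_S(\theta^*+\delta)
&\succeq\sum_{i\notin S\cup S'}(b_i-2CA\gamma)x_ix_i^T+\nabla^2\varrho\\
&\succeq(1-2L\gamma-2CA\gamma\kappa)H=(1-\eta)H.
\end{align*}

Next, we locate the minimizer.
We have $\nabla F_S(\theta^*)=-\sum_{i\in S}a_ix_i$.
If $r=0$, this gradient vanishes.
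Otherwise, for $\|\delta\|_H=r$,
\[
\langle\nabla F_S(\theta^*+\delta),\delta\rangle\ge-A\sqrt{\gamma k}\,r+(1-\eta)r^2=(\tfrac12-\eta)r^2>0,
\]
so the minimum over the ball is attained in its interior.
In both cases, the ball contains a stationary point with a positive definite Hessian.
By convexity, this point is the unique global minimizer $\theta_S$.

Finally, take $\delta=\theta_S-\theta^*$ and define $a',e\in\mathbb R^n$ by
\begin{equation}\label{eq:exp}
a_i':=\mathbf 1_{i\notin S}\,h_i'(t_i+s_i)=a_i+b_is_i-\mathbf 1_{i\in S}\,a_i-e_i .
\end{equation}
For $i\in S$ we have $e_i=b_is_i$, and for $i\notin S$ Taylor's theorem gives $|e_i|\le Cs_i^2/2$.
Hence
\[
\|e\|_1\le L\sqrt{k\gamma}\,r+C\kappa r^2/2=\eta kA .
\]
Subtracting the stationarity equations of $\theta_S$ and $\theta^*$ gives
\begin{equation}\label{eq:delta}
H\delta=\sum_{i\in S}a_ix_i+X^Te .
\end{equation}
Multiplying by $u^TH^{-1}$ shows that the error equals $g^Te$, and $|g^Te|\le E$.
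\qed
\end{proof}

Theorem \ref{thm:err} shows that Algorithm \ref{alg} is an audit.
With $\Gamma=\Gamma_0$, it takes $O(n^2d)$ operations.
Whenever it returns a finite interval, deleting the $k$ instances with the largest IF moves the coefficient by at least $\Delta^-$.

\begin{algorithm}[t]
\caption{Influence Function Audit}\label{alg}
\begin{algorithmic}[1]
\Require dataset, fitted model $\theta^*$, direction $u$, number of deletions $k$
\State If $X^TX$ or $H$ is singular, return $(-\infty,\infty)$.
\State Compute $A$, $\kappa$, $g$ and $I_k$.
\State Compute a leverage bound $\Gamma$: either $\Gamma_0$, or $\Gamma_q$ from Section 5.
\State Set $\eta=2\kappa\Gamma(L+C\kappa A)$. If $\eta\ge1/2$, return $(-\infty,\infty)$.
\State Return $\Delta^\pm=I_k\pm\eta kA\|g\|_\infty$.
\end{algorithmic}
\end{algorithm}

\subsection{Tightness Analysis}
\begin{The}\label{thm:tight}
Assume (A1), either (LS) or (LR), and $d',k\le n/c$.
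With probability $1-O(1/n)$,
\[
\Gamma_0\lesssim\beta_0:=\frac{d'+k\sqrt{d'\log n}}{n},
\]
and, for every leverage bound $\Gamma\le1/(c\log n)$, Algorithm \ref{alg} returns
\[
0<\Delta^-\le\Delta^+\le(1+c\,\Gamma\log n)\,\Delta^- .
\]
\end{The}

\begin{proof}
The quantities $a,b,g,\kappa,P$ are invariant under linear changes of coordinates, and the conclusion is invariant under scaling $u$.
We may therefore take $\Sigma=I$ and $\|u\|=1$.
In (LS), translating and scaling the labels also lets us take $\theta^\circ=0$ and $\sigma=1$.
All bounds below hold together with probability $1-O(1/n)$.
We start from
\begin{equation}\label{eq:std}
\tfrac n2I\preceq X^TX\preceq2nI,\qquad\max_i\|x_i\|^2\lesssim d'.
\end{equation}
Also, if a random vector $w$ is independent of $x_i$, then
\begin{equation}\label{eq:ind}
|x_i^Tw|\lesssim\|w\|\sqrt{\log n}\qquad\text{except with probability }n^{-4}.
\end{equation}
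When applying this, we set $w=0$ wherever its formula is undefined.

\emph{Leverage.}
By \eqref{eq:std}, $P_{ii}\lesssim d'/n$.
For $i\ne j$, the Sherman--Morrison formula gives $|P_{ij}|\le|x_i^Tw|$, where $w=(X^TX-x_ix_i^T)^{-1}x_j$.
This vector is independent of $x_i$ and has norm $O(\sqrt{d'}/n)$.
Thus \eqref{eq:ind} gives $\Gamma_0\lesssim\beta_0$.

\emph{A counting property.}
We claim that there is a constant $T$ such that, for all $\|\theta\|\le3R$ and all unit vectors $v$, a constant fraction of the instances satisfy
\begin{equation}\label{eq:count}
|x_i^T\theta|\le T,\qquad|x_i^Tv|\ge\tfrac12,\qquad h_i'(x_i^T\theta)\,x_i^Tv\gtrsim1 .
\end{equation}
The Paley--Zygmund inequality gives $\mathbb P[|x^Tv|\ge1/2]\gtrsim1$.
For large $T$, Chebyshev's inequality lets us also require $|x^T\theta|,|x^T\theta^\circ|\le T$.
Given such an $x$, the event $-y\,\mathrm{sign}(x^Tv)\ge1$ in (LR), or $-y\,\mathrm{sign}(x^Tv)\ge T+1$ in (LS), has probability bounded below.
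Together these conditions imply \eqref{eq:count}.
They are Boolean combinations of a bounded number of halfspaces in $\mathbb R^{d+1}$, so they form a class of VC dimension $O(d)$.
Their frequencies are therefore uniformly within $O(\sqrt{d'/n})$ of their probabilities, which proves the claim.

\emph{The fitted models.}
In (LS), conditioning on $X$ gives $\|\theta^*\|\le1$ and $A=\|(I-P)\xi\|_\infty\lesssim\sqrt{\log n}$, and $\kappa=1$.
In (LR), \eqref{eq:count} shows that $F_\emptyset$ and all $F_{\{j\}}$ are $\Omega(n)$-strongly convex on the unit ball around $\theta^\circ$.
Their gradients at $\theta^\circ$ are sums of independent centered subgaussian vectors, and have norm $O(\sqrt{nd'})$.
Hence $\theta^*$ and all $\theta_{\{j\}}$ lie in that ball, and
\[
\kappa\lesssim1,\qquad A\le1,\qquad\|\theta_{\{j\}}-\theta^*\|\lesssim\|x_j\|/n\lesssim\sqrt{d'}/n .
\]
In both models, $\eta\lesssim\Gamma$.

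\emph{The largest influence.}
We use a leave-one-out argument, as in \cite{ek}.
Let $b_i^{(j)}=h_i''(x_i^T\theta_{\{j\}})$ and $H_j=\sum_{i\ne j}b_i^{(j)}x_ix_i^T$.
The matrix $H_j$ is independent of $x_j$, and $\|H_j^{-1}\|\lesssim1/n$.
Multiplying $u=H(H^{-1}u)$ by $x_j^TH_j^{-1}$ gives
\[
x_j^TH_j^{-1}u=(1+b_jx_j^TH_j^{-1}x_j)\,g_j+\sum_{i\ne j}(b_i-b_i^{(j)})(x_j^TH_j^{-1}x_i)\,g_i .
\]
The last sum vanishes in (LS).
In (LR), its absolute value is at most
\[
C\|X(\theta^*-\theta_{\{j\}})\|\,\|XH_j^{-1}x_j\|\,\|g\|_\infty\lesssim(d'/n)\|g\|_\infty .
\]
Choose $j$ with $|g_j|=\|g\|_\infty$ and absorb this term.
Since \eqref{eq:ind} bounds the left side for all $j$, we obtain
\begin{equation}\label{eq:g}
\|g\|_\infty\lesssim\sqrt{\log n}/n .
\end{equation}

\emph{Conclusion.}
We have shown that $E\lesssim\Gamma k\log n/n$.
Apply \eqref{eq:count} to $\theta^*$ and the direction of $H^{-1}u$, whose norm is at least $1/(2n)$.
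A constant fraction of the instances have $a_ig_i\gtrsim1/n$, so $I_k\gtrsim k/n$.
Thus $E/I_k\lesssim\Gamma\log n$, as required.
\qed
\end{proof}

\begin{Rem}
For $k=O(\sqrt n)$, the audit with $\Gamma_0$ is asymptotically exact whenever $d=o(n/\log^3n)$.
For $k=1$ and isotropic logistic regression, our remainder is $\tilde O(d/n^2)$, while the global constants in Theorem 4 of \cite{kang} give order $d^{5/2}/n^2$.
\end{Rem}

\subsection{The Lasso}
Now suppose that there are $d_0$ features, possibly more than $n$, and that the regularizer is $\lambda\|\theta\|_1$ with $\lambda$ fixed.
Let $\theta^*$ have support $J$ of size $d\ge1$ and signs $\zeta\in\{\pm1\}^J$.
In this subsection, $X$ contains only the columns in $J$, and $X^{(j)}$ denotes a column outside $J$.
We form $H,\kappa,g,\Gamma,\eta,I_k,E$ for the \emph{restricted problem}, which has design $X$, direction $u_J$ and $\varrho(\theta)=\lambda\zeta^T\theta$.
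By the optimality conditions, $\theta^*_J$ minimizes this problem.
Let
\[
\widetilde X^{(j)}=X^{(j)}-XH^{-1}X^T\mathrm{diag}(b)X^{(j)} .
\]

\begin{The}\label{thm:lasso}
Suppose that the restricted problem satisfies the hypotheses of Theorem \ref{thm:err}, and that
\begin{equation}\label{eq:check}
\begin{aligned}
2kA\|XH^{-1}\mathbf e_j\|_\infty&<|\theta_j^*|&&(j\in J),\\
|a^TX^{(j)}|+2kA\|\widetilde X^{(j)}\|_\infty&<\lambda&&(j\notin J).
\end{aligned}
\end{equation}
After any deletion of at most $k$ instances, the penalized problem has a unique minimizer, with support $J$ and signs $\zeta$.
Moreover, $|\Delta_k-I_k|\le E$.
\end{The}

\begin{proof}
Let $\theta_S=\theta_J^*+\delta$ solve the restricted problem after deleting $S$.
In the notation of \eqref{eq:exp}, put $f_i=\mathbf 1_{i\in S}a_i+e_i$, so that $\|f\|_1\le2kA$.
By \eqref{eq:delta}, $\delta=H^{-1}X^Tf$.
The first line of \eqref{eq:check} therefore shows that $\theta_S$ has signs $\zeta$.

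Stationarity gives $X^Ta'=X^Ta=-\lambda\zeta$, and by construction $X^T\mathrm{diag}(b)\widetilde X^{(j)}=0$.
With \eqref{eq:exp}, these identities give
\[
(a'-a)^TX^{(j)}=(a'-a)^T\widetilde X^{(j)}=-f^T\widetilde X^{(j)} .
\]
Hence $|a'^TX^{(j)}|<\lambda$ for $j\notin J$.
By convexity, the penalized objective at any $\theta$ exceeds its value at $(\theta_S,0)$ by at least $\sum_{j\notin J}(\lambda-|a'^TX^{(j)}|)|\theta_j|$.
So $(\theta_S,0)$ is a minimizer, and all minimizers are supported on $J$.
On such vectors, the penalized objective is at least the restricted one, with equality at $\theta_S$.
Uniqueness and the error bound now follow from Theorem \ref{thm:err}.
\qed
\end{proof}

The Lasso audit runs Algorithm \ref{alg} on the restricted problem with $\Gamma_0$, and returns $(-\infty,\infty)$ if \eqref{eq:check} fails.
It is tight under support recovery conditions of the kind used in \cite{wain}.
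We scale the noise to have variance one.

\begin{The}\label{thm:lasso2}
Assume (LS) with $\sigma=1$ and $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^{d_0}$.
Let $\theta^\circ$ have support $J$ of size $d$ and signs $\zeta$, let $u_J\ne0$, and put $\Lambda=\log(nd_0)$.
Suppose that
\begin{gather*}
\max_j\Sigma_{jj}\le1,\qquad\|\Sigma_{JJ}^{-1}\|_{\infty\to\infty}\le R,\qquad
\max_{j\notin J}|\Sigma_{jJ}\Sigma_{JJ}^{-1}\zeta|\le1-1/R,\\
c\sqrt{n\Lambda}\le\lambda\le n/\sqrt d,\qquad\min_{j\in J}|\theta^\circ_j|\ge c\lambda/n .
\end{gather*}
If $k\le\lambda/(c\Lambda)$ and $\beta_0\log n\le1/c$, then with probability $1-O(1/n)$ the Lasso audit returns $0<\Delta^-\le\Delta^+\le(1+c\beta_0\log n)\Delta^-$.
\end{The}

\begin{proof}
The assumptions imply $n\ge c^2d\Lambda$ and $\|\Sigma_{JJ}^{-1}\|\le R$.
The restricted problem for the true $J$ and $\zeta$ has $H=X^TX$ and
\[
\theta_J^*=\theta_J^\circ+H^{-1}X^T\xi-\lambda H^{-1}\zeta,\qquad-a=(I-P)\xi+\lambda XH^{-1}\zeta .
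\]
We verify that it has signs $\zeta$ and satisfies \eqref{eq:check}.
This also shows that it is the Lasso solution.

Apply the proof of \eqref{eq:g} to the $d+1$ directions $\mathbf e_j$ and $\zeta$.
Using $\lambda\sqrt d\le n$ and \eqref{eq:std}, we get
\[
\|XH^{-1}\mathbf e_j\|_\infty\lesssim\sqrt{\log n}/n,\qquad A\lesssim\sqrt{\log n},\qquad\|a\|\lesssim\sqrt n .
\]
For fixed $v\ne0$, the Wishart ratio $v^T\Sigma_{JJ}^{-1}v/v^TH^{-1}v$ has law $\chi^2_{n-d+1}$.
Polarization with $v=\mathbf e_j\pm\zeta/\sqrt d$ gives
\[
\|(n-d+1)H^{-1}\zeta-\Sigma_{JJ}^{-1}\zeta\|_\infty\lesssim\sqrt{d\log n/n}\le1 .
\]
Also, $\|H^{-1}X^T\xi\|_\infty\lesssim\sqrt{\log n/n}$.
Hence $\|\theta_J^*-\theta_J^\circ\|_\infty\lesssim\lambda/n$, so $\zeta_j\theta_j^*\ge\lambda/n$ for $j\in J$.
Since $k\log n\le\lambda/c$, the first line of \eqref{eq:check} holds.

For $j\notin J$, write $X^{(j)}=X\Sigma_{JJ}^{-1}\Sigma_{Jj}+w_j$.
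The vector $w_j$ is independent of $(X,\xi)$ and has i.i.d.\ centered Gaussian entries of variance at most one.
Since $X^Ta=-\lambda\zeta$, for all such $j$ we have
\[
|a^TX^{(j)}|\le(1-1/R)\lambda+O(\sqrt{n\Lambda}),\qquad
\|\widetilde X^{(j)}\|_\infty=\|(I-P)w_j\|_\infty\lesssim\sqrt\Lambda .
\]
This gives the second line of \eqref{eq:check}.

Finally, $\|\Sigma_{JJ}^{1/2}(\theta_J^*-\theta_J^\circ)\|\le1+2\lambda\sqrt{Rd}/n\le3R$, so \eqref{eq:count} applies after translating by $\theta_J^\circ$.
As in Theorem \ref{thm:tight}, $\eta\lesssim\beta_0$ and $E/I_k\lesssim\beta_0\log n$.
\qed
\end{proof}

\section{Range Improving Audit}
The bound $\Gamma_0$ becomes useless at $k\approx n/\sqrt d$.
By Theorem \ref{thm:tight}, going further requires only a better leverage bound, which does not involve the loss or the labels.

\subsection{A Spectral Leverage Bound}
As in \cite{dhpt}, we pass to a Schatten norm and regard its power as a polynomial in the indicator of $S$.
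Two further steps keep the argument short.
Pairing instances cancels the unknown covariance, and random coloring \cite{ayz} disposes of all terms with a repeated index.

Fix an integer $q\ge1$.
Given $p_1,w_1,\dots,p_m,w_m\in\mathbb R^d$, put $B_i=p_iw_i^T$ and
\[
\nu^2=\max\Big\{\Big\|\sum_{i=1}^mB_iB_i^T\Big\|,\Big\|\sum_{i=1}^mB_i^TB_i\Big\|\Big\}.
\]
Let $M$ be the $m^q\times m^q$ matrix with entries
\[
M_{(i_1,\dots,i_q),(j_1,\dots,j_q)}=\prod_{t=1}^q\langle w_{i_t},w_{j_t}\rangle\langle p_{j_t},p_{i_{t+1}}\rangle,\qquad i_{q+1}=i_1,
\]
if all $2q$ indices are distinct, and zero otherwise.
The product equals $\mathrm{tr}(B_{i_1}B_{j_1}^T\cdots B_{i_q}B_{j_q}^T)$.
Define
\[
\Psi=15q^{5/2}d^{1/(2q)}\nu+\sqrt k\,(2\|M\|)^{1/(2q)} .
\]

Split the data into three blocks of size $m=\lfloor n/3\rfloor$, leaving at most two instances over.
Let $W$ be the sum of $x_ix_i^T$ over the third block.
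Multiply the features of the first and second blocks by $W^{-1/2}$, and call the results $v_i$ and $v_i'$, for $i\in\mathbb Z_m$.
For each shift $l\in\mathbb Z_m$, let $\Psi_l$ be the value of $\Psi$ for
\[
p_i=v_i+v'_{i+l},\qquad w_i=v_i-v'_{i+l}.
\]
Put $G_1=\frac km\|\sum_iv_i'v_i'^T\|+\max_l\Psi_l$, and define $G_2,G_3$ by rotating the roles of the blocks.
Finally, set
\[
\Gamma_q=G_1+G_2+G_3+2\max_iP_{ii},
\]
or $\Gamma_q=1$ if one of the three matrices $W$ is singular.
This takes $n^{O(q)}$ operations.

\begin{The}\label{thm:valid}
For every $X$ of full column rank, $\Gamma_q$ is a leverage bound.
\end{The}

The proof uses the noncommutative Khintchine inequality in the following form.

\begin{Lem}[\cite{buch}]\label{lem:nck}
Let $\varepsilon_a$ be independent signs, or independent standard Gaussians, and let $Y_a$ be fixed matrices with at most $D$ rows and columns.
For every even $s\ge2$,
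\[
\Big(\mathbb E\Big\|\sum_a\varepsilon_aY_a\Big\|_{S_s}^s\Big)^{1/s}
\le\sqrt s\,D^{1/s}\max\Big\{\Big\|\sum_aY_aY_a^T\Big\|,\Big\|\sum_aY_a^TY_a\Big\|\Big\}^{1/2}.
\]
\end{Lem}

\begin{proof}[of Theorem \ref{thm:valid}]
We first show that $N=\sum_{i\in S}B_i$ has $\|N\|\le\Psi$ whenever $|S|\le k$.
Give each index an independent uniform color in $[2q]$.
Let $N_t$ be $2q$ times the sum of the $B_i$ with $i\in S$ of color $t$, so that $\mathbb EN_t=N$.
An index cannot have two colors.
Thus, if $z$ is the indicator vector of $S$,
\begin{equation}\label{eq:color}
\mathbb E\,\mathrm{tr}(N_1N_2^T\cdots N_{2q-1}N_{2q}^T)=(z^{\otimes q})^TMz^{\otimes q}\le k^q\|M\| .
\end{equation}
The difference between $N_t$ and an independent copy is $2q$ times a randomly signed sum of a random subset of the $B_i$.
Jensen's inequality and Lemma \ref{lem:nck} therefore give
\[
\big(\mathbb E\|N_t-N\|_{S_{2q}}^{2q}\big)^{1/(2q)}\le\mu:=(2q)^{3/2}d^{1/(2q)}\nu .
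\]
Let $\vartheta=\|N\|_{S_{2q}}$, and substitute $N_t=N+(N_t-N)$ in \eqref{eq:color}.
The leading term is $\vartheta^{2q}$.
By H\"older's inequality for traces and for expectations, a term with $j$ differences has absolute value at most $\vartheta^{2q-j}\mu^j$.
Hence
\[
2\vartheta^{2q}-(\vartheta+\mu)^{2q}\le k^q\|M\| .
\]
Since $(1+1/(5q))^{2q}\le3/2$, either $\vartheta\le5q\mu$ or $\vartheta^{2q}\le2k^q\|M\|$.
In both cases, $\|N\|\le\vartheta\le\Psi$.

Now let $S$ lie in the first block.
The symmetric part of $p_iw_i^T$ is $v_iv_i^T-v'_{i+l}v_{i+l}'^T$.
Summing over $S$ and averaging over the shifts gives
\[
\Big\|\sum_{i\in S}v_iv_i^T-\frac{|S|}m\sum_iv_i'v_i'^T\Big\|\le\max_l\Psi_l .
\]
Therefore $X_S^TX_S\preceq G_1W\preceq G_1X^TX$.
For a general $S$, add the bounds for the three blocks, and use $x_ix_i^T\preceq P_{ii}X^TX$ for the instances left over.
\qed
\end{proof}

\subsection{Tightness Analysis}
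\begin{The}\label{thm:main}
Assume (A2) and $d'\le n/c$.
With probability $1-O(1/n)$,
\begin{equation}\label{eq:Gq}
\Gamma_q\lesssim d^{1/(2q)}\sqrt{d'/n}+\sqrt{k/k_*}\,\log^{3/2}n .
\end{equation}
Consequently, assume also (LS) or (LR), fix $\tau\in(0,1)$, and let
\[
d\le n^{1-\tau},\qquad k=o(k_*/\log^5n).
\]
Then Algorithm \ref{alg} with $\Gamma_q$ and $q=\lceil1/\tau\rceil$ runs in polynomial time and, with probability $1-O(1/n)$, returns $\Delta^\pm=(1+o(1))\Delta_k$.
\end{The}

We need two standard comparisons.
For a random vector $Y$ in a normed space, write $\|Y\|_{L^s}=(\mathbb E\|Y\|^s)^{1/s}$.

\begin{Lem}[{\cite[Section 4.2 and Lemma 6.3]{lt}}]\label{lem:comp}
Let $Y_a$ be fixed vectors in a normed space, and let $s\ge1$.
\begin{enumerate}
\item[(i)] For independent signs $\varepsilon_a$ and real numbers $t_a$,
\[
\Big\|\sum_a\varepsilon_at_aY_a\Big\|_{L^s}\le\max_a|t_a|\,\Big\|\sum_a\varepsilon_aY_a\Big\|_{L^s}.
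\]
\item[(ii)] If $\xi_a$ are independent and centered, with subgaussian norm $O(1)$, and $\gamma_a$ are independent standard Gaussians, then $\|\sum_a\xi_aY_a\|_{L^s}\lesssim\|\sum_a\gamma_aY_a\|_{L^s}$.
\end{enumerate}
\end{Lem}

\begin{proof}[of Theorem \ref{thm:main}]
Since $P_{ii}\lesssim d'/n$, it suffices to bound $G_1$.
Condition on the third block and put $K=W^{-1/2}V$, so that $v_i=K\omega_i$ and $v_i'=K\omega_i'$.
By \eqref{eq:std} for that block, we may assume $\|K\|^2\lesssim1/n$.
The same estimates for the other blocks show that, with probability $1-O(1/n)$, the first term of $G_1$ is $O(k/n)$ and $\nu^2\lesssim d'/n$ for every shift.
Let $s$ be the least even integer above $4\log n$.
We will prove that, for each shift,
\begin{equation}\label{eq:M}
\|M\|_{L^s}\lesssim(\log^3n/k_*)^q .
\end{equation}
Markov's inequality and a union bound over the shifts then give \eqref{eq:Gq}.

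\emph{Step 1: decoupling.}
For a coloring $\chi$ of $\mathbb Z_m$ by $[2q]$, let $M^\chi$ keep those entries of $M$ in which each $i_t$ has color $2t-1$ and each $j_t$ has color $2t$.
Then $M=(2q)^{2q}\,\mathbb E_\chi M^\chi$ for a uniform coloring, so it suffices to prove \eqref{eq:M} for a fixed $M^\chi$.
Let $Z^\pm$ be the array with rows $\omega_i\pm\omega'_{i+l}$.
Splitting the rows by color gives $4q$ arrays, and $M^\chi=M^\chi(Z^+,Z^-)$ is linear in each of them.

\emph{Step 2: passing to Gaussians.}
Exchanging one coordinate of $\omega_i$ with the same coordinate of $\omega'_{i+l}$ preserves the joint law, fixes $Z^+$, and changes the sign of one entry of $Z^-$.
We may therefore multiply $Z^-$ entrywise by an independent array of signs $\varepsilon$.
Condition on $Z^\pm$ and apply Lemma \ref{lem:comp}(i) to each of the $2q$ parts of $\varepsilon$.
The Cauchy--Schwarz inequality then gives
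\[
\|M^\chi\|_{L^s}\le\big\|\max_{i,\alpha}|Z^-_{i\alpha}|\big\|_{L^{4qs}}^{2q}\,\|M^\chi(Z^+,\varepsilon)\|_{L^{2s}}
\lesssim(\log n)^q\,\|M^\chi(Z^+,\varepsilon)\|_{L^{2s}} .
\]
All entries of $Z^+$ and $\varepsilon$ are independent, centered and subgaussian.
By Lemma \ref{lem:comp}(ii), we can replace them by standard Gaussians, one array at a time.
The vectors $p_i,w_i$ are now independent with law $\mathcal N(0,KK^T)$.
Adding independent centered Gaussians raises their covariance to $\|K\|^2I$.
By multilinearity and Jensen's inequality, this cannot decrease the moment.
Thus
\begin{equation}\label{eq:gauss}
\|M^\chi\|_{L^s}\lesssim(\log n)^q\,n^{-2q}\,\|\overline M\|_{L^{2s}},
\end{equation}
where $\overline M$ is $M^\chi$ formed from independent standard Gaussian vectors $p_i,w_i$.

\emph{Step 3: iterating Khintchine's inequality.}
This step follows the method of \cite{hp,blnv}.
Write $\alpha_t$ for the coordinate summed in $\langle w_{i_t},w_{j_t}\rangle$, and $\beta_t$ for the one summed in $\langle p_{j_t},p_{i_{t+1}}\rangle$.
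The variables form a cycle
\[
i_1,\ \alpha_1,\ j_1,\ \beta_1,\ i_2,\ \dots,\ j_q,\ \beta_q .
\]
Each of its $4q$ edges corresponds to one Gaussian array, indexed by the two endpoints.
The square roots of the two norms in Lemma \ref{lem:nck} are $\|\sum_a\mathbf e_a^T\otimes Y_a\|$ and $\|\sum_a\mathbf e_a\otimes Y_a\|$.
So an application of the lemma removes one array and appends its two indices to either the column index or the row index.
All dimensions remain $n^{O(q)}$, and each application costs $O(\sqrt{\log n})$.
After $4q$ applications,
\[
\|\overline M\|_{L^{2s}}\lesssim(\log n)^{2q}\max_\Phi\|\Phi\| ,
\]
where $\Phi$ ranges over the deterministic matrices obtained by assigning each edge to the rows or the columns.

Call a variable \emph{shared} if it occurs in both the row and the column index of $\Phi$.
Every variable occurs in at least one of them.
Up to zero rows and columns, $\Phi$ is a tensor product of identity matrices, one for each shared variable, and all-ones vectors, one for each unshared variable.
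Hence $\|\Phi\|^2$ is at most the product of the range sizes of the unshared variables.

Suppose that $r$ of the $2q$ instance variables are shared.
Each $i_t$ already occurs in the row index, so both edges of an unshared $i_t$ are assigned to the rows.
Likewise, both edges of an unshared $j_t$ are assigned to the columns.
A coordinate variable between two unshared instance variables is therefore shared.
It follows that at most $\min\{2r,2q\}$ coordinate variables are unshared, and
\[
\|\Phi\|^2\le n^{2q-r}d^{\min\{2r,2q\}}\le\max\{n^2,nd^2\}^q=(n^2/k_*)^{2q}.
\]
Together with \eqref{eq:gauss}, this proves \eqref{eq:M} and hence \eqref{eq:Gq}.

For the last statement, the first term of \eqref{eq:Gq} is $O(n^{-\tau^2/2})$ and the second is $o(1/\log n)$.
Theorems \ref{thm:tight} and \ref{thm:valid} now give the result.
\qed
\end{proof}

\subsection{Computational Limit}
In the planted sparse vector problem, one observes an $n\times d$ matrix $X$.
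Under the null law, its entries are independent standard Gaussians.
Under the planted law, $X=[v,G]\,U$, where $G$ is an $n\times(d-1)$ standard Gaussian matrix, $U$ is uniformly orthogonal, and the entries of $v$ have law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho)$, all independently.
The following conjecture is supported by the low-degree lower bounds of \cite{mw}.

\begin{Con}\label{con}
Fix $\tau>0$, and suppose that $d\le n^{1-\tau}$, $\rho\le n^{-\tau}$ and $d\rho\ge n^{1/2+\tau}$.
No randomized polynomial-time test distinguishes the two laws with both error probabilities tending to zero.
\end{Con}

\begin{The}\label{thm:hard}
Assume Conjecture \ref{con}.
Fix $\tau>0$, and let $d\le n^{1-\tau}$ and $n^\tau k_*\le k<n$.
Consider (LS) or (LR) with $x\sim\mathcal N(0,I)$, $\theta^\circ=0$ and $u=\mathbf e_1$.
No polynomial-time audit returns a finite $\Delta^+$ with probability $1-o(1)$.
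\end{The}

\begin{proof}
The conditions on $k$ force $k_*=n^{3/2}/d$.
Set $\rho=n^{1/2+\tau/2}/d$.
Then $\rho n\le kn^{-\tau/2}$, and the conjecture applies with $\tau/2$.
Given $X$, draw labels from the model, run the audit, and answer ``null'' exactly when $\Delta^+<\infty$.
If the audit had the stated property, this test would be correct under the null law with probability $1-o(1)$.

Under the planted law, Markov's inequality shows that, with probability $1-o(1)$, the support of $v$ lies in a set $S$ of size $k$.
The vector $w=U^T\mathbf e_1$ satisfies $Xw=v$, so $F_S$ is constant along every line with direction $w$.
Almost surely $u^Tw\ne0$, and hence $\Delta_k=\infty$.
Every audit must then return $\Delta^+=\infty$.
So the test is also correct under the planted law, contradicting the conjecture.
\qed
\end{proof}

\begin{Rem}
The obstacle lies in certification.
Under (A1), a union bound over subsets shows that the smallest leverage bound is $O((d+k\log n)/n)$ with high probability.
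Theorem \ref{thm:tight} then gives $\Delta_k=(1+o(1))I_k$ whenever $d+k\log n=o(n/\log n)$.
In the part of this range covered by Theorem \ref{thm:hard}, the IF gives the right answer, but under the conjecture no efficient audit can certify any finite bound.
\end{Rem}

\section{Comparison with Related Work}
Table \ref{tab} lists the ranges of $k$ in which the upper and lower bounds agree to a factor $1+o(1)$.
All the listed audits are valid on every dataset.

\begin{table}[ht]
\centering
\caption{Tight ranges and running times, with logarithmic factors omitted. For the Lasso, the noise variance is one and $d$ is the sparsity.}\label{tab}
\begin{tabular}{llll}
\hline
Audit & Model & Range of $k$ & Time\\
\hline
ACRE \cite{rh} & least squares & $\min\{n/\sqrt d,\,n^2/d^2\}$ & $n^2d$\\
Theorem \ref{thm:tight} & least squares, logistic & $n/\sqrt d$ & $n^2d$\\
Theorem \ref{thm:main} & least squares, logistic & $\min\{n,\,n^{3/2}/d\}$ & $n^{O(1/\tau)}$\\
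Theorem \ref{thm:lasso2} & Lasso & $\lambda$ & $n^2d+ndd_0$\\
\hline
\end{tabular}
\end{table}

Theorem \ref{thm:tight} covers logistic regression at the running time of ACRE, and removes the restriction $k\ll n^2/d^2$.
Theorem \ref{thm:main} improves the range by a polynomial factor for every $d=n^\alpha$ with $0<\alpha<1$, even for least squares.
At $d=n^{1/2}$ the range grows from $n^{3/4}$ to $n$, and at $d=n^{0.9}$ it grows from $n^{0.2}$ to $n^{0.6}$.
On the other hand, the tightness analysis of \cite{rh} allows heavier tails than (A1), and a second algorithm there handles categorical features with small classes.
Our tightness results do not cover those designs.

\section{Conclusions}
We have turned the influence function with an explicit remainder into a certificate against all deletions of $k$ instances.
This gives efficient audits for logistic regression and the Lasso, the two cases named in \cite{rh}, which are valid on all data and asymptotically exact under standard random models.
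For logistic regression and least squares on Gaussian designs with $d\le n^{1-\Omega(1)}$, efficient auditing is possible up to $k\approx\min\{n,n^{3/2}/d\}$ and, under the planted sparse vector conjecture, no further.
For the Lasso, our audit applies while the support is stable, and we do not claim that its range is optimal.
Auditing across changes of support, and reaching $k_*$ in a practical running time, remain open.

\end{document}
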